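# A Short Proof of the Block Representation of Integer Program Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value function of an integer program (IP). Anh-Nguyen, Huchette and Schaefer represent it as a minimum of finitely many Chvátal-Gomory (CG) dual functions, and hence as a finite neural network (NN) with round-down activations. We give a short proof of this theorem for every integral matrix and real objective, on the whole feasible domain. The proof uses only Dickson's lemma and the classical fact that a single IP has a CG dual function. We truncate optimal solutions at a fixed height and show that one dual function serves all solutions with the same truncation. We also prove a corrected form of the companion theorem on ReLU approximation.

## 1 Introduction

The value function of a linear program (LP) is a minimum of finitely many linear functions, because the dual polyhedron has finitely many vertices. For an IP, cutting planes give a dual function that is exact at any one prescribed right-hand side [5, 11]. The difficulty is to show that finitely many such functions serve all right-hand sides.

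For rational data, this goes back to Blair and Jeroslow [4], building on work of Wolsey [13]. Cook et al. [6] used proximity estimates to prove an equivalent statement: the Chvátal rank of $\{x : Ax\le b\}$ is bounded independently of $b$. Gerards [8] gave a short derivation of that bound from the theorem for a single polyhedron. To pass from the rank bound to the value function, one still needs cut multipliers that are independent of $b$. These come from Hilbert bases and total dual integrality [12, Chapter 23], [3, Section 3.2]. Gerards' argument followed by this step is the shortest earlier route that we know.

Anh-Nguyen, Huchette and Schaefer [1] connected the subject with NNs. Their main structural theorem [1, Theorem 1] expresses the value function through finitely many CG dual functions. Their Block Representation Theorem [1, Theorem 3] is the same statement in the language of networks. Their argument derives a recursion for the value function at large right-hand sides and then compares growth rates along rays.

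### 1.1 Summary of Contributions

Our main contribution is a direct proof of the following result.

**Block Representation Theorem.** On its entire feasible domain, an IP value function is the minimum of finitely many CG dual functions. It is therefore computed exactly by a finite NN with non-negative weights, round-down activations and one final minimum.

Table 1 compares the arguments.

| Argument | Ingredients beyond LP duality and cutting planes for a single IP |
|---|---|
| Anh-Nguyen et al. [1] | Facets of a lifted cone, a uniform LP-IP gap bound, an eventual recursion, periodicity of CG functions, a growth comparison |
| Via Chvátal rank [6, 8, 12] | A uniform rank bound, Hilbert bases, total dual integrality, a parametric description of each successive closure |
| This paper | Dickson's lemma, one superadditivity inequality |

Table 1: Three routes to a finite representation.

Several of the ideas are borrowed. The plan of deducing a uniform statement from the single-polyhedron theorem is that of Gerards [8]. Dropping the sign constraints on large variables is Gomory's group relaxation [9]. Hoşten and Thomas [10, Section 2] show, for generic objectives, that the optimal solutions are covered by finitely many translated coordinate orthants, each governed by one group relaxation. The first two steps of our proof contain an elementary version of that decomposition. What we add is to apply the cutting-plane theorem to the relaxation itself. The resulting function is exact on the whole orthant, so no control of ranks or multipliers is needed.

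Section 2 proves the main theorem. Section 3, which is independent of that proof, treats the Tree Representation Theorem of [1]. Section 4 restates the main theorem for networks.

## 2 Structural Results

We first fix notation and recall CG dual functions. We then construct the value function from finitely many of them.

### 2.1 Preliminaries

Let $A\in\mathbb Z^{m\times n}$ have columns $a^1,\dots,a^n$, and let $c\in\mathbb R^n$. We write $IP(\beta)$ for the problem

$$z(\beta):=\max\{c^Tx : x\in X(\beta)\},\qquad X(\beta):=\{x\in\mathbb Z^n_+ : Ax\le\beta\}.\tag{1}$$

Let $\mathcal D:=\{\beta\in\mathbb Z^m : X(\beta)\neq\emptyset\}$. As in [1], we assume that $IP(\beta)$ has an optimal solution for every $\beta\in\mathcal D$. The sets $X(\beta)$ may be unbounded. Vectors are ordered coordinatewise.

**Lemma 1** (Dickson [7]). *Every subset of $\mathbb Z^n_+$ has finitely many minimal elements.*

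*Proof.* Every infinite sequence in $\mathbb Z_+$ has a non-decreasing subsequence. Extracting subsequences one coordinate at a time gives the same for $\mathbb Z^n_+$. Hence no infinite set consists of pairwise incomparable vectors. □

### 2.2 Chvátal-Gomory Dual Functions

**Definition 1 (CG block).** *Given multipliers $u^i\in\mathbb R_+^{m+i-1}$ for $i=1,\dots,k$, define recursively, for $\beta\in\mathbb R^m$,*

$$g_i(\beta):=\big\lfloor u^i\cdot\big(\beta,g_1(\beta),\dots,g_{i-1}(\beta)\big)\big\rfloor .$$

*A CG block is a function*

$$f(\beta)=p^T\beta+q_1g_1(\beta)+\dots+q_kg_k(\beta),\qquad p\in\mathbb R^m_+,\ q\in\mathbb R^k_+.\tag{2}$$

The round-down function is non-decreasing, superadditive and zero at the origin. Since all weights are non-negative, every $g_i$ and every CG block has these three properties, by induction.

For $b\in\mathcal D$, adding the CG inequalities with multipliers $u^1,\dots,u^k$ to the LP relaxation gives

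$$\max\Big\{c^Tx : Ax\le b,\ \ \sum_j g_i(a^j)x_j\le g_i(b)\ \ \forall i,\ \ x\ge0\Big\}.\tag{3}$$

With $f$ as in (2), the LP dual of (3) is

$$\min_{p,q\ge0}\{f(b) : f(a^j)\ge c_j\ \ \forall j\}.\tag{4}$$

**Definition 2 (CG dual function)** [1, Definition 6]. *The multipliers solve $IP(b)$ if (3) has value $z(b)$. In that case, the block given by an optimal solution of (4) is a CG dual function for $b$.*

**Proposition 1.** *Let $f$ be a CG block with $f(a^j)\ge c_j$ for all $j$. Then $f\ge z$ on $\mathcal D$. If also $f(b)\le z(b)$ for some $b\in\mathcal D$, then $f$ is a CG dual function for $b$.*

*Proof.* Let $b\in\mathcal D$. Every $x\in X(b)$ is feasible for (3), because $\sum_j g_i(a^j)x_j\le g_i(Ax)\le g_i(b)$. Together with weak LP duality, this places the value of (3) between $z(b)$ and $f(b)$. Both claims follow. □

The existence of CG dual functions rests, here as in [1], on the following classical theorem.

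**Cutting-Plane Theorem** (Chvátal [5] for polytopes, Schrijver [11] in general). *For every integral matrix $A$ and integral vector $b$ with $X(b)\ne\emptyset$, there is a finite list of multipliers for which the feasible region of (3) is $\operatorname{conv}X(b)$.*

By LP duality, it follows that *every IP of the form (1) with an optimal solution has a CG dual function*. This is a statement about one right-hand side. The next example shows that the functions it supplies need not contain a finite subfamily that represents $z$.

**Example 1.** Let $z(\beta)=\max\{x\in\mathbb Z_+ : 2x\le\beta\}=\lfloor\beta/2\rfloor$. For even $b$, no cut is needed, and we take $f_b(\beta)=\beta/2$. For odd $b$, the multiplier $\frac12+\frac1{4b}$ produces the one necessary cut $x\le\lfloor b/2\rfloor$ and the CG dual function

$$f_b(\beta)=\Big\lfloor\frac\beta2+\frac\beta{4b}\Big\rfloor .$$

Each of these functions exceeds $z$ at all sufficiently large odd $\beta$, so no finite subfamily has minimum $z$.

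Thus [1, Theorem 1] must be read as a statement about suitably chosen CG dual functions. We now make that choice.

### 2.3 Constructing the Value Function by Truncation

**Theorem 1.** *There are a finite set $\mathcal B\subset\mathcal D$ and a CG dual function $f_b$ for each $b\in\mathcal B$ such that*

$$z(\beta)=\min_{b\in\mathcal B}f_b(\beta)\qquad\forall\beta\in\mathcal D.$$

*Proof.* Append the $m$ unit vectors to $A$ as slack columns of cost zero, and let $n$ count these too. This changes neither $z$ nor $\mathcal D$, and a block that satisfies the hypothesis of Proposition 1 for the enlarged matrix also satisfies it for the original one. For each $\beta\in\mathcal D$, we can now fix an optimal solution $x(\beta)$ with $Ax(\beta)=\beta$.

**Step 1: Truncate.** Call $x\in\mathbb Z^n_+$ *suboptimal* if $c^Tx<z(Ax)$. If $x$ is suboptimal, then so is $x+w$ for every $w\in\mathbb Z^n_+$, since we can add $w$ to a better solution. Hence $x$ is suboptimal exactly when it lies above a minimal suboptimal vector. By Lemma 1, some $K\in\mathbb Z_+$ bounds all entries of these minimal vectors. Define the *truncation* $\hat x$ by $\hat x_j:=\min\{x_j,K\}$. The vectors $x$ and $\hat x$ lie above the same minimal suboptimal vectors, so

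$$x\text{ is suboptimal}\iff\hat x\text{ is suboptimal}.\tag{5}$$

**Step 2: Choose one function per truncation.** Let $y\in\{0,\dots,K\}^n$ be a vector that is not suboptimal. Put $J:=\{j : y_j=K\}$, and let $W$ be the set of vectors in $\mathbb Z^n_+$ supported on $J$.

For $w\in W$, the vector $y+w$ has truncation $y$, so by (5) it is not suboptimal. That is, every $v\in\mathbb Z^n_+$ with $Av\le A(y+w)$ has $c^Tv\le c^T(y+w)$. Therefore $(v,w)=(y,0)$ is optimal for

$$\max\{c^Tv-c^Tw : Av-Aw\le Ay,\ v\in\mathbb Z^n_+,\ w\in W\}.$$

This is an IP of the form (1), with an extra column $-a^j$ of cost $-c_j$ for each $j\in J$. Let $f^y$ be a CG dual function for it. Then

$$f^y(a^j)\ge c_j\ \ \forall j,\qquad f^y(-a^j)\ge-c_j\ \ \forall j\in J,\qquad f^y(Ay)=c^Ty.\tag{6}$$

**Step 3: Apply superadditivity.** Let $\beta\in\mathcal D$, and let $y$ be the truncation of $x(\beta)$. By (5), $y$ is not suboptimal, and $x(\beta)=y+w$ with $w\in W$. Since $Ay=\beta-Aw$, superadditivity and (6) give

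$$c^Ty=f^y(\beta-Aw)\ \ge\ f^y(\beta)+\sum_{j\in J}w_jf^y(-a^j)\ \ge\ f^y(\beta)-c^Tw.$$

Hence $f^y(\beta)\le c^T(y+w)=z(\beta)$. By Proposition 1, $f_\beta:=f^y$ is a CG dual function for $\beta$, and $f_\beta\ge z$ on $\mathcal D$ with equality at $\beta$.

At most $(K+1)^n$ distinct functions $f_\beta$ occur. Let $\mathcal B$ contain one right-hand side for each of them. □

The proof is complete. The following remark only reconciles it with the conventions on lists of cuts in [1, Section 2.3].

**Remark 1.** (a) The cuts behind $f_b$ can be made to describe all of $\operatorname{conv}X(b)$. Append those of the Cutting-Plane Theorem with output weights $q_i=0$.

(b) Alternatively, the cuts can be made irredundant. Deleting a cut amounts to setting its multiplier $u^i$ to zero. Consider the finitely many lists obtained by deletions from the lists of the functions $f^y$. For each $\beta$, choose among them a list that solves $IP(\beta)$ with the fewest cuts, and take an optimal vertex of (4). No further cut can then be deleted. For a fixed list, the feasible region of (4) does not depend on $\beta$, so again only finitely many functions occur.

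(c) The wording in [1] also asks that every cut be tight at an optimal solution. This cannot be required in general. Maximize $x_1$ over the square $P$ with vertices $x^*\pm(1,\frac12)$ and $x^*\pm(-\frac12,1)$, whose only integral point is $x^*=(1,1)$. For every integral $\pi\ne0$,

$$\max_{x\in P}\pi^T(x-x^*)=\max\{|\pi_1+\pi_2/2|,\ |\pi_2-\pi_1/2|\}\ge1.$$

Rounding lowers a right-hand side by less than one, so every CG inequality tight at $x^*$ has $\pi=0$. Such cuts never shrink $P$, and so they cannot solve the IP.

## 3 Tree Representation Theorem

The Tree Representation Theorem [1, Theorem 2] starts from a given formula for a CG function $g$. This formula is a tree with linear functions at its leaves. Each other node takes a round-down, a minimum of two inputs, or a non-negative combination of two inputs. A CG function of rank $r$ has such a tree of depth at most $r$.

The neuron count printed in [1] is too small, as Example 2 shows. We prove the theorem with a corrected count, using the standard device of bit extraction (see [2]).

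**Theorem 2.** *Let $g$ be given by a tree of depth $r\ge1$, and let $\Omega\subset\mathbb R^m$ be bounded and measurable. Let $L\ge1$ be an integer such that every argument of a round-down in the tree has absolute value less than $2^L$ on $\Omega$. For every $\delta>0$, there is a ReLU network $F$ with $O(rL)$ layers and $O(2^rL)$ neurons such that $\int_\Omega|F-g|<\delta$.*

*Proof.* Write $\rho(t)=\max\{t,0\}$. The identities $\min\{s,t\}=s-\rho(s-t)$ and $t=\rho(t)-\rho(-t)$ compute minima and pass values between layers.

For $|t|<2^L$, binary search computes $\lfloor t\rfloor$. Start from $k=-2^L$ and, for $i=L,\dots,0$, add $2^i\,\mathbf 1[t-k-2^i\ge0]$ to $k$. Replace each test $\mathbf 1[s\ge0]$ by

$$\rho(1+s/\epsilon)-\rho(s/\epsilon),$$

which lies in $[0,1]$ and agrees with the test unless $-\epsilon<s<0$. Each node of the tree now takes $O(L)$ layers of constant width, so we obtain a network $F_\epsilon$ of the stated size.

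At a fixed $\beta\in\Omega$, the exact computation makes finitely many tests. Hence $F_\epsilon(\beta)=g(\beta)$ for all small $\epsilon$. Each approximate round-down has output in $[-2^L,2^L]$, so the functions $F_\epsilon$ are uniformly bounded on $\Omega$. Dominated convergence completes the proof. □

**Example 2.** Let $m=2^{r-1}$, $\Omega=[0,2^L)^m$ and $g(\beta)=\sum_i\lfloor\beta_i\rfloor$. This is the value function for $A=I$ and $c=(1,\dots,1)$, and it has a tree of depth $r$. We claim that arbitrarily good approximation needs at least $mL$ neurons.

Suppose that networks with $s<mL$ ReLU neurons converge to $g$ in $L_1(\Omega)$. Each is affine on at most $2^s$ convex pieces, one per activation pattern. Each of the $2^{mL}$ unit cubes meets some piece in volume at least $2^{-s}$, so one piece does this for two cubes. By the Blaschke selection theorem, a subsequence of these pieces converges to a convex set $Q$ that has positive volume in two cubes.

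Every closed ball in the interior of $Q$ eventually lies in these pieces, so $g$ is affine almost everywhere on it. But the interior of $Q$ contains a point with an integral coordinate, where $g$ jumps. This contradiction proves the claim.

The neuron count in Theorem 2 thus has the optimal order. For $L=m$, at least $m^2$ neurons are needed. The bound printed in [1], with the integral over real right-hand sides as in its proof, would give $O(m\log m)$.

## 4 Block Representation Theorem

We return to exact representation. Formula (2) describes a network in which neuron $i$ receives $\beta$ and the outputs of all earlier neurons, applies the weights $u^i$, and rounds down. The output has weights $p$ and $q$. This is the block architecture of [1, Equation (18)]. A *CG neural network* (CGNN) takes the minimum of several such blocks.

**Theorem 3** ([1, Theorem 3]). *Every IP value function agrees on $\mathcal D$ with a CGNN that has finitely many blocks, each with finitely many neurons. All weights can be taken non-negative.*

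*Proof.* Use the blocks $f_b$, $b\in\mathcal B$, of Theorem 1. □

## 5 Conclusion and Future Research

The finite representation of an IP value function follows from two observations. Optimality of a solution depends only on its truncation, and one CG dual function certifies all optimal solutions with the same truncation.

Like the formal statements in [1], Theorems 1 and 3 assert finiteness without an explicit size bound. Our construction uses one block per truncation, although a single block may serve many truncations. It would be useful to determine the least number of blocks for a given IP, and to compare it with the number of orthants in the decomposition of [10].
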